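\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{\LARGE\bf On forts and the structural stability\\ of random symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pattern of interactions in a linear system may by itself rule out stable dynamics. For symmetric patterns drawn from two Erd\H{o}s--R\'enyi models with loops, Belabbas and Kirkoryan found the limiting probability that the pattern admits a stable system. We give a simpler proof of their two theorems, starting from the same deterministic stability criterion. Both a small connected component and a smallest violation of Hall's condition are forts: no node outside the set has exactly one neighbor in it. In the critical window, the expected number of small forts has the same limit as the expected number of nonempty sets of isolated nodes. Subtracting one from the other removes the two kinds of obstruction at once, with no enumeration of subgraphs.
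\end{abstract}

\section{Introduction}

Structural system theory asks what can be said of a system when one knows only which of its parts interact. For a linear system, this information is the list of matrix entries that are allowed to be nonzero. Lin~\cite{lin} characterized the structures that allow controllability. For stability, Belabbas~\cite{sparse} gave necessary conditions and sufficient conditions, and Kirkoryan and Belabbas~\cite{KB} obtained a characterization for symmetric structures.

We are concerned here with symmetric structures chosen at random. Belabbas and Kirkoryan~\cite{BK} determined the limiting probability of stability in two models, one with independent free entries and one with a prescribed number of them. Later work deals with graphon models~\cite{BCB,B26} and with structural diagonalizability~\cite{ZHXL}. The main results of~\cite{BK} are the two tables reproduced in Theorems~\ref{th:A} and~\ref{th:B} below. They come down to one formula. Suppose that the graph of the structure has $n$ nodes and mean degree $\log n+c+o(1)$, that the fraction of nodes with a loop tends to $\theta$, and that the probability of having at least one loop tends to $\rho$. Then, in either model, the probability of stability tends to
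$$\rho\,\exp\bigl(-(1-\theta)e^{-c}\bigr).$$
The outer columns of the tables are the limits $c\to+\infty$ and, when $\theta<1$, $c\to-\infty$.

The work lies in showing that the non-isolated nodes form a connected graph which can be covered by disjoint cycles. The proof in~\cite{BK} takes the classical route of Erd\H{o}s and R\'enyi~\cite{ER59,ER64}; see~\cite{FK,JLR} for textbook versions. Connectivity is obtained by enumerating spanning trees. The cycle cover is obtained by enumerating minimal violations of Hall's condition, with their neighbors and two edges at each neighbor. In~\cite{BK}, both counts are carried out for each model.

In this paper, we do without these enumerations. Both kinds of bad set are \emph{forts}, and the probability that a given set is a fort is a one-line product. The expected number of small forts does not tend to zero, but sets of isolated nodes already account for its whole limit. We therefore subtract them, which leaves a bound $e^a-e^b$ where $a$ and $b$ tend to the same number. Large sets are excluded by a crude union bound, and a coupling then yields every entry of both tables. Apart from elementary probability, we use only Hall's theorem and the deterministic criterion of~\cite{KB}, both of which are also used in~\cite{BK}.

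Several ingredients are borrowed. The term fort comes from zero forcing~\cite{FH}, and the analogous sets in coding theory are called stopping sets~\cite{stopping}. That no node has a unique neighbor in a minimal Hall violator is a standard observation, and it appears in~\cite{BK}. The closest antecedent of our estimate is in the work of Costello and Vu~\cite[Lemma~2.9]{CV} on the rank of random graphs. They show that small sets without isolated nodes have such unique neighbors. They use the product formula in one of three ranges of sizes, and treat the two lower ranges through edge expansion and the separation of low-degree nodes. The inclusion--exclusion and coupling steps are textbook material~\cite{JLR}. Our contribution is the subtraction argument and its use for connectivity and Hall's condition together.

\paragraph{Notation}
Limits are taken as $n\to\infty$, and $n$ is assumed large in all estimates. We write $o(1)$ for a sequence tending to $0$ and $\omega(1)$ for a sequence tending to $+\infty$.

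\section{Which symmetric structures are stable?}

Let $V=\{1,\ldots,n\}$. We describe a graph with loops as a pair $G=(H,L)$, where $H$ is a simple graph on $V$ and $L\subseteq V$ is the set of nodes carrying a loop. The {\bf zero-pattern} of $G$ is the space of matrices $A\in\R^{n\times n}$ such that $A_{uv}=0$ unless $uv$ is an edge of $H$ or $u=v\in L$. The matrices themselves need not be symmetric.

\begin{Definition}[Stable graphs]
The graph $G$ is {\bf stable} if some matrix in its zero-pattern has all its eigenvalues in the open left half-plane.
\end{Definition}

The words neighbor and isolated always refer to $H$, so an isolated node may carry a loop. For $I\subseteq V$, we write $\Gamma(I)$ for the set of nodes with a neighbor in $I$; this set may intersect $I$. A {\bf Hamiltonian decomposition} is a cover of all the nodes by disjoint cycles, where a loop counts as a cycle of length one and an edge as a cycle of length two.

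\begin{Theorem}[Kirkoryan and Belabbas {\cite[Theorem~6]{KB}}]\label{th:crit}
The graph $G=(H,L)$ is stable if and only if it has a Hamiltonian decomposition and each of its connected components contains a loop.
\end{Theorem}

In a simple graph, a Hamiltonian decomposition amounts to a permutation sending each node to one of its neighbors, that is, to a system of distinct representatives of the sets $\Gamma(\{v\})$. Hall's theorem thus reads as follows.

\begin{Theorem}[Hall~\cite{hall}]\label{th:hall}
A simple graph has a Hamiltonian decomposition if and only if $|\Gamma(I)|\ge|I|$ for every set $I$ of its nodes.
\end{Theorem}

\section{Random symmetric structures}

We recall the two models of~\cite{BK}. In both, $H$ and $L$ are independent, and the parameters may depend on $n$.

\begin{Definition}[Model A]
In $\G^n_{p,q}$, each pair of distinct nodes is an edge of $H$ with probability $p$ and each node belongs to $L$ with probability $q$, all choices being independent.
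\end{Definition}

\begin{Definition}[Model B]
In $\G^n_{N,M}$, the graph $H$ is uniform among simple graphs on $V$ with $N$ edges, and $L$ is uniform among subsets of $V$ with $M$ elements.
\end{Definition}

Adding an edge enlarges the zero-pattern, so stability is a {\bf monotone} property. This will let us deduce everything from a single family of random graphs. For fixed $t\in\R$, let $H_t$ be the simple graph on $V$ whose edges are present independently with probability $(\log n+t)/n$.

\section{The probability of stability}

We begin with a deterministic statement, which puts a failure of connectivity and a failure of Hall's condition in the same form.

\begin{Definition}[Forts and obstructions]
A nonempty set $I\subseteq V$ is a {\bf fort} of $H$ if no node outside $I$ has exactly one neighbor in $I$. An {\bf obstruction} is a fort $I$ which contains no isolated node and satisfies
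$$|\Gamma(I)|\le |I|\le \frac{n+1}{2}.$$
\end{Definition}

For example, the two ends of a path on three nodes form an obstruction. A nonempty set of isolated nodes is a fort, but not an obstruction.

\begin{Lemma}\label{lem:det}
Suppose that $H$ has no obstruction and that $L$ contains a non-isolated node. Then $(H,L)$ is stable if and only if $L$ contains every isolated node.
\end{Lemma}

\begin{proof}
Let $W$ be the set of non-isolated nodes. By Theorem~\ref{th:crit}, it suffices to show that the induced graph $H[W]$ is connected and has a Hamiltonian decomposition.

If $H[W]$ is disconnected, the node set $I$ of a smallest component has $\Gamma(I)=I$ and $|I|\le n/2$. It is thus an obstruction.

If $H[W]$ has no Hamiltonian decomposition, Theorem~\ref{th:hall} gives a set $I\subseteq W$ with $|\Gamma(I)|<|I|$. Choose one of least size $k$. For each $u\in I$,
$$k-1\le|\Gamma(I\setminus\{u\})|\le|\Gamma(I)|\le k-1 .$$
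Hence $|\Gamma(I)|=k-1$ and $\Gamma(I\setminus\{u\})=\Gamma(I)$. The second equality says that no node has $u$ as its only neighbor in $I$, so $I$ is a fort. Finally, the set $W\setminus\Gamma(I)$ has $|W|-k+1$ elements, and its neighbors lie among the $|W|-k$ elements of $W\setminus I$. It too violates Hall's condition, so $k\le|W|-k+1$ by minimality. Thus $k\le(n+1)/2$, and $I$ is an obstruction.
\end{proof}

\subsection{Model A: independent edges}

The next lemma is the main step of the proof.

\begin{Lemma}\label{lem:main}
For fixed $t\in\R$, the probability that $H_t$ has an obstruction is $o(1)$.
\end{Lemma}

\begin{proof}
Let $p=(\log n+t)/n$ and $s=n^{9/10}$.

\emph{Obstructions of size $k\le s$.} Set
$$a=n\exp\bigl(-p(n-s)(1-p)^s\bigr),\qquad b=n(1-p)^n,$$
so that $b\le ne^{-np}\le a$. Since $nsp^2\to0$, we have $p(n-s)(1-p)^s=np\,(1-O(sp))=np+o(1)$ and $n\log(1-p)=-np+o(1)$. Hence $a$ and $b$ both tend to $e^{-t}$.

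Fix a set $I$ of $k$ nodes. Each node outside $I$ has exactly one neighbor in $I$ with probability $kp(1-p)^{k-1}$, independently of the others. Moreover, at most $kn$ pairs of nodes meet $I$. Therefore,
\begin{align*}
\bP(I\text{ is a fort})&=\bigl(1-kp(1-p)^{k-1}\bigr)^{n-k}\le (a/n)^k,\\
\bP(\text{all nodes of $I$ are isolated})&\ge(1-p)^{kn}=(b/n)^k .
\end{align*}
The second event is contained in the first, and $I$ can be an obstruction only on their difference. The probability that there is an obstruction of size at most $s$ is thus at most
\begin{equation}\label{eq:key}
\sum_{1\le k\le s}\binom nk\frac{a^k-b^k}{n^k}\le\sum_{k\ge1}\frac{a^k-b^k}{k!}=e^a-e^b=o(1).
\end{equation}

\emph{Obstructions of size $k>s$.} If $I$ is such an obstruction, then $\Gamma(I)$ lies in some set $J$ of $k$ nodes, and no edge joins $I$ to $V\setminus J$. Each $u\in I$ has at least $n-k-1\ge(n-3)/2$ partners $v\ne u$ in $V\setminus J$, and each pair arises at most twice in this way. So at least $k(n-3)/4$ prescribed edges are absent. As $\binom nk\le(en/k)^k\le(en^{1/10})^k$, the probability that such sets $I$ and $J$ exist is at most
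$$\binom nk^2e^{-pk(n-3)/4}\le r^k,\qquad\text{where}\quad r=e^2n^{1/5}e^{-p(n-3)/4}=O(n^{-1/20}).$$
Summing over $k$ gives at most $r/(1-r)=o(1)$.
\end{proof}

Only the isolated nodes remain to be dealt with. We first keep the loops fixed.

\begin{Proposition}\label{prop:fixed}
Fix $t\in\R$ and let $\lambda=e^{-t}$. Uniformly over nonempty sets $L\subseteq V$,
$$\bP\bigl((H_t,L)\text{ is stable}\bigr)=e^{-\lambda(1-|L|/n)}+o(1).$$
\end{Proposition}

\begin{proof}
Let $p=(\log n+t)/n$, and let $X$ count the isolated nodes outside $L$. A given node of $L$ is isolated with probability $(1-p)^{n-1}=o(1)$. By Lemmas~\ref{lem:det} and~\ref{lem:main}, the probability of stability is therefore $\bP(X=0)+o(1)$, uniformly in $L$.

Put $x=\lambda(1-|L|/n)\in[0,\lambda]$. Since $n(1-p)^n\to\lambda$, we have for each fixed $k$, uniformly in $L$,
$$S_k:=\bE\binom Xk=\binom{n-|L|}{k}(1-p)^{kn-k(k+1)/2}=\frac{x^k}{k!}+o(1).$$
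By the Bonferroni inequalities, $\bP(X=0)$ is within $S_j$ of $\sum_{k<j}(-1)^kS_k$. By Taylor's formula, $e^{-x}$ is within $x^j/j!$ of $\sum_{k<j}(-x)^k/k!$. Hence $|\bP(X=0)-e^{-x}|\le2\lambda^j/j!+o(1)$ for every fixed $j\ge1$, and we let $j\to\infty$.
\end{proof}

Next, we let the loops be random and allow all three regimes for $p$. Given $\rho,\theta\in[0,1]$, define
$$F(t)=\rho\exp\bigl(-(1-\theta)e^{-t}\bigr),\qquad t\in\R.$$
This function extends continuously by $F(+\infty)=\rho$ and, if $\theta<1$, by $F(-\infty)=0$.

\begin{Proposition}\label{prop:limit}
Let $H$ be as in model A, with $np-\log n\to c\in[-\infty,+\infty]$. Let $L$ be a random set, independent of $H$, such that $\bP(L\neq\emptyset)\to\rho$ and $|L|/n\to\theta$ in probability. If $c=-\infty$, assume that $\theta<1$. Then
$$P_n:=\bP\bigl((H,L)\text{ is stable}\bigr)\longrightarrow F(c).$$
\end{Proposition}

\begin{proof}
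A graph without loops is not stable. Conditioning on $L$, Proposition~\ref{prop:fixed} thus gives, for each $t\in\R$,
\begin{equation}\label{eq:Ft}
\bP\bigl((H_t,L)\text{ is stable}\bigr)=\bE\Bigl[\mathbf 1_{\{L\ne\emptyset\}}\exp\bigl(-e^{-t}(1-|L|/n)\bigr)\Bigr]+o(1)\longrightarrow F(t).
\end{equation}
Give the pairs of nodes independent uniform labels in $[0,1]$, independent of $L$. Realize $H$ and $H_t$ by keeping the pairs with label at most $p$ and at most $(\log n+t)/n$, respectively. For large $n$, we have $H_t\subseteq H$ if $t<c$, and $H\subseteq H_t$ if $t>c$. Monotonicity and~\eqref{eq:Ft} yield
\begin{equation}\label{eq:sandwich}
\liminf P_n\ge F(t)\ \text{ for real }t<c,\qquad \limsup P_n\le F(t)\ \text{ for real }t>c .
\end{equation}
Now let $t\to c$. When $c$ is infinite, the missing bound is supplied by $0\le P_n\le\bP(L\ne\emptyset)$.
\end{proof}

We can now read off the first table of~\cite{BK}.

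\begin{Theorem}\label{th:A}
Let $c\in\R$ and $\lambda=e^{-c}$. The probability that $\G^n_{p,q}$ is stable converges to the following limits:
\begin{center}
\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|ccc|}
\hline
 & $p=\frac{\log n-\omega(1)}{n}$ & $p=\frac{\log n+c+o(1)}{n}$ & $p=\frac{\log n+\omega(1)}{n}$\\
\hline
$nq\to\mu\in[0,\infty)$ & $0$ & $e^{-\lambda}(1-e^{-\mu})$ & $1-e^{-\mu}$\\
\hline
$nq\to\infty$, $q\to\mu\in[0,1]$ & $0$ if $\mu<1$ & $e^{-\lambda(1-\mu)}$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
We have $\bP(L\ne\emptyset)=1-(1-q)^n$, and $|L|/n$ has mean $q$ and variance at most $1/n$. Proposition~\ref{prop:limit} therefore applies, with $(\rho,\theta)=(1-e^{-\mu},0)$ in the first row and $(\rho,\theta)=(1,\mu)$ in the second.
\end{proof}

\subsection{Model B: a prescribed number of edges}

The second table needs no further counting. Its first row includes the case, stated in~\cite{BK}, of a constant positive number of loops.

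\begin{Theorem}\label{th:B}
Let $c\in\R$ and $\lambda=e^{-c}$. The probability that $\G^n_{N,M}$ is stable converges to the following limits:
\begin{center}
\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|ccc|}
\hline
 & $N=\frac{n(\log n-\omega(1))}{2}$ & $N=\frac{n(\log n+c+o(1))}{2}$ & $N=\frac{n(\log n+\omega(1))}{2}$\\
\hline
$1\le M=o(n)$ & $0$ & $e^{-\lambda}$ & $1$\\
\hline
$M/n\to\mu\in(0,1]$ & $0$ if $\mu<1$ & $e^{-\lambda(1-\mu)}$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
To treat the three columns together, let $c\in[-\infty,+\infty]$ denote the limit of $2N/n-\log n$. Equation~\eqref{eq:Ft} holds with $\rho=1$ and $\theta=\lim M/n$. With the same labels as before, realize $H$ by keeping the $N$ pairs of smallest label. Of the two graphs $H$ and $H_t$, the one with fewer edges is then contained in the other.

The number of edges of $H_t$ is binomial, with mean $n(\log n+t+o(1))/2$ and variance $O(n\log n)$. For fixed real $t\ne c$, there is $\delta>0$ such that, for large $n$, this mean is at most $N-\delta n$ if $t<c$, and at least $N+\delta n$ if $t>c$. By Chebyshev's inequality, with probability $1-o(1)$ we have $H_t\subseteq H$ in the first case and $H\subseteq H_t$ in the second. Hence~\eqref{eq:sandwich} holds for model B as well, and letting $t\to c$ as before gives the limit $F(c)$.
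\end{proof}

\paragraph{Forts and the first moment}
The classical enumerations force a bad set to contain specified edges. The probability of these edges is what makes the first moment tend to zero, and the edges are different for a component and for a Hall violator. In~\eqref{eq:key}, no edge is specified. We count all small forts, whose expected number stays bounded, and then discard those made of isolated nodes. This is why one computation serves both purposes.

\section{Summary and outlook}

We have rederived the limiting probability of structural stability in models A and B, in every regime of the two tables of~\cite{BK}. In the critical window, with probability tending to one, a graph is stable exactly when it has a loop and each of its isolated nodes carries one. The proof rests on a reduction to forts (Lemma~\ref{lem:det}) and a comparison of two expectations (Lemma~\ref{lem:main}). The two models differ only in the final coupling and in the law of the loops.

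The argument uses symmetry in Theorem~\ref{th:crit} and in Lemma~\ref{lem:det}, and we make no claim for directed structures. For these, the known sufficient condition for stability asks for a nested sequence of cycle covers~\cite{sparse,B26}. It would be interesting to know whether a count of forts can produce such a sequence in a sparse random digraph.

\begin{thebibliography}{99}

\bibitem{sparse} M.-A. Belabbas. Sparse stable systems. \emph{Systems \& Control Letters}, 62:981--987, 2013.

\bibitem{B26} M.-A. Belabbas. Structural stability of systems and cycle covers in random graphs. arXiv:2610.01607, 2026.

\bibitem{BCB} M.-A. Belabbas, X. Chen, and T. Ba\c{s}ar. On the $H$-property for step-graphons and edge polytopes. arXiv:2109.08340, 2021.

\bibitem{BK} M.-A. Belabbas and A. Kirkoryan. On the structural stability of random systems. arXiv:2003.04139, 2020.

\bibitem{CV} K. P. Costello and V. H. Vu. The rank of random graphs. \emph{Random Structures \& Algorithms}, 33:269--285, 2008. Numbering as in arXiv:math/0606414.

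\bibitem{stopping} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Transactions on Information Theory}, 48:1570--1579, 2002.

\bibitem{ER59} P. Erd\H{o}s and A. R\'enyi. On random graphs I. \emph{Publicationes Mathematicae Debrecen}, 6:290--297, 1959.

\bibitem{ER64} P. Erd\H{o}s and A. R\'enyi. On random matrices. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 8:455--461, 1964.

\bibitem{FH} C. C. Fast and I. V. Hicks. Effects of vertex degrees on the zero-forcing number and propagation time of a graph. \emph{Discrete Applied Mathematics}, 250:215--226, 2018.

\bibitem{FK} A. Frieze and M. Karo\'nski. \emph{Introduction to Random Graphs}. Cambridge University Press, 2016.

\bibitem{hall} P. Hall. On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

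\bibitem{JLR} S. Janson, T. {\L}uczak, and A. Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.

\bibitem{KB} A. Kirkoryan and M.-A. Belabbas. Decentralized stabilization with symmetric topologies. In \emph{Proceedings of the 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{lin} C.-T. Lin. Structural controllability. \emph{IEEE Transactions on Automatic Control}, 19:201--208, 1974.

\bibitem{ZHXL} Y. Zhang, Y. Han, Y. Xia, and A. Li. On diagonalizable systems with random structure. arXiv:2601.21710, 2026.

\end{thebibliography}
\end{document}
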